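# Learning Nonlinear Stochastic Reduced Models from Snapshots: Weak Error Bounds from the POD Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model order reduction in distribution is studied for controlled stochastic differential equations whose drift contains the gradient of an arbitrary convex potential. The nonlinear part of the reduced order model (ROM) is inferred from unordered equilibrium snapshots. With exact data and up to logarithmic factors, the Wasserstein error of the ROM is bounded by the projection error of the proper orthogonal decomposition (POD). For resolved observables and additive controls, it is bounded by the square of the projection error. The constants depend neither on the dimensions nor on any derivative of the potential, and no separation of time scales is assumed. A finite-sample bound is derived for the time correlations of the inferred model. Examples show that both orders are sharp and that the Galerkin POD-ROM admits no bound of this kind.

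## 1 Introduction

Spatial discretisations of stochastic partial differential equations are large, and they are usually stiff and nonlinear as well. When their statistics are needed for many controls, the full order model (FOM) is replaced by a reduced order model (ROM). In practice, the dimension of the ROM is chosen by inspecting the singular values of a snapshot matrix. These measure how well the observed states fit into a subspace. It is a separate question whether a closed equation on that subspace reproduces the dynamics with comparable accuracy.

This question is considered here for the stochastic differential equation (SDE)

$$
\mathrm dX(t)=\big[-\nabla U(X(t))+c(t,X(t))\big]\,\mathrm dt+\sqrt2\,\mathrm dW(t),\qquad t\in[0,T], \tag{1}
$$

in $\mathbb R^n$. The potential $U$ is convex and otherwise unrestricted, so the drift may be a polynomial of any degree. The forcing $c$ is Lipschitz in $x$ and need not be a gradient. The main example is the bilinear control term $c(t,x)=\mathrm Bu(t)+\sum_{i=1}^m\mathrm N_ix\,u_i(t)$.

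Intrusive methods such as POD [20] project the coefficients of the FOM onto the range $\mathcal V_r$ of a matrix $\mathrm V_r\in\mathbb R^{n\times r}$ with orthonormal columns. For linear stochastic and bilinear systems, the error of such a projection is bounded in [28] by neglected eigenvalues with weights that depend on the system. Operator inference [26] fits the reduced coefficients to data instead. Freitag, Nicolaus and Redmann [14] developed it for bilinear SDEs with Gaussian states, with the aim of approximating the distribution at each time. Their analysis assumes that the POD-ROM is close to the FOM. They list polynomial drifts, for which two moments no longer determine the distribution, and bounds in terms of the sample size as open problems. Recent inference methods for nonlinear stochastic ROMs include [18, 25].

The ROM studied in this paper is

$$
\mathrm dX_r(t)=\big[-\nabla U_r(X_r(t))+\mathrm V_r^Tc(t,\mathrm V_rX_r(t))\big]\,\mathrm dt+\sqrt2\,\mathrm dW_r(t),\qquad X_r(0)=\mathrm V_r^TX(0), \tag{2}
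$$

where $e^{-U_r}$ is the density of the image of the equilibrium distribution $\mu=e^{-U}\mathrm dx$ under $\mathrm V_r^T$. For $c=0$, this is the effective dynamics of Legoll and Lelièvre [21]. Its error has been estimated in [11, 21, 22, 24], and for nonreversible equations in [16, 23]. These estimates allow nonconvex potentials. They involve a coupling constant, built from mixed derivatives of the drift, and a Poincaré or logarithmic Sobolev constant of the conditional distributions. Neither quantity can be read off from the singular values, and the first one blows up for stiff potentials. A related geometric line of work compares the Neumann eigenvalues of a thin convex domain with those of a weighted interval [19]. There the error is quadratic in the width, see [17] and the references therein.

The aim of this paper is to show that, under convexity, the singular values suffice. Let $\varepsilon^2$ be the sum of the neglected POD eigenvalues of $\mu$, and let $\mathcal W_p$ denote the Wasserstein distance between the distributions of its arguments. Up to logarithmic factors, which multiply only the first neglected eigenvalue, the main results read

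$$
\mathcal W_1\big(X(t),\mathrm V_rX_r(t)\big)\lesssim\varepsilon
\qquad\text{and}\qquad
\mathcal W_1\big(\mathrm V_r^TX(t),X_r(t)\big)\lesssim\varepsilon^2 .
$$

The first bound holds for all square integrable controls. The second holds for additive controls of bounded variation that act in $\mathcal V_r$. Hence, in that case, the error caused by treating the projected process as Markovian is of higher order than the projection error itself.

Section 2 fixes the setting and describes the inference. Section 3 contains the key estimate, Lemma 1, which bounds derivatives in the neglected directions by the width of $\mu$ in those directions. In Section 4, the FOM is deformed continuously into the ROM, and the two bounds above are obtained as Theorems 1 and 2. Section 5 treats finite data. Theorem 3 shows that time correlations are Lipschitz functions of the equilibrium distribution, and Theorem 4 bounds the error of the inferred ROM. Section 6 provides an application and discusses sharpness.

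## 2 Nonintrusive Model Order Reduction for convex potentials

**Setting.** The following assumptions are made throughout.

* $U:\mathbb R^n\to\mathbb R$ is convex and $\mu=e^{-U}\mathrm dx$ is a probability measure.
* $c$ is measurable, $c(t,\cdot)$ is $k(t)$-Lipschitz, and $k$ and $|c(\cdot,0)|$ belong to $L^2(0,T)$. We write $K(s)=\int_s^Tk(t)\,\mathrm dt$ and $K=K(0)$.
* $X(0)$ has the distribution $h_0\mu$, where $h_0\le e^D$.

Where $U$ is not differentiable, $\nabla U$ stands for a subgradient, see [9] for well-posedness. The letter $C$ denotes universal constants, and $1\le r<n$.

**Drift inference.** After a rotation, the state is written as $x=(z,y)\in\mathbb R^r\times\mathbb R^{n-r}$ with $z=\mathrm V_r^Tx$, and accordingly $X=(Z,Y)$. Then

$$
U_r(z)=-\log\int e^{-U(z,y)}\,\mathrm dy,\qquad \mu_r=e^{-U_r}\mathrm dz .
$$

The function $U_r$ is finite, and it is convex by Prékopa's theorem [7]. Projected equilibrium snapshots are samples of $\mu_r$. The drift can therefore be inferred by fitting a log-concave density in $\mathbb R^r$.

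**Algorithm 1** (drift inference for the SDE (1))

1. Collect $2L$ independent samples of $\mu$, where $L\ge2$.
2. Let $\mathrm V_r$ consist of the $r$ leading left singular vectors of the first $L$ samples.
3. Project the other $L$ samples by $\mathrm V_r^T$ and form their empirical measure $\mu_r^L$.
4. Among the probability measures $\nu=e^{-\hat U_r}\mathrm dz$ with convex $\hat U_r:\mathbb R^r\to\mathbb R$, choose one that minimises $\mathcal W_2(\nu,\mu_r^L)$ up to a factor of two.
5. Return the ROM (2) with $\hat U_r$ in place of $U_r$.

**Practical considerations.** The algorithm uses neither $U$, nor the noise, nor time derivatives of the data. The forcing is assumed to be known. The infimum in step 4 is almost surely positive, because weak limits of log-concave measures are log-concave. No claim is made about the computational cost of this step. An equation with invertible diffusion matrix $\sqrt2\,\mathrm M$ and drift $-\mathrm M\mathrm M^T\nabla U$ takes the form (1) in the variable $\mathrm M^{-1}X$.

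## 3 Estimates on the complement of $\mathcal V_r$

In Sections 3 and 4, the subspace $\mathcal V_r$ is arbitrary. Let $\varepsilon,\lambda>0$ be any numbers such that

$$
\int|y|^2\,\mathrm d\mu\le\varepsilon^2,\qquad \int yy^T\,\mathrm d\mu\preceq\lambda \mathrm I,
\qquad\text{and set}\quad \Lambda=\log\big(e+T/\varepsilon^2\big).
$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma=\int xx^T\mathrm d\mu$, and let $\sigma^2=\operatorname{tr}\Sigma$. For the POD subspace, which is spanned by $r$ leading eigenvectors of $\Sigma$, one can take $\varepsilon^2=\sum_{j>r}\lambda_j$ and $\lambda=\lambda_{r+1}$. The same values are admissible for every larger subspace.

Two facts about log-concave measures are needed. By Borell's lemma [7], the $L^p(\mu)$ norm of a seminorm is at most $Cp$ times its $L^1(\mu)$ norm for $p\ge1$. Paouris' inequality, in the form of [1], states that

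$$
\||y|\|_{L^p(\mu)}\le C\Big(\||y|\|_{L^1(\mu)}+\sup_{|a|=1}\|a\cdot y\|_{L^p(\mu)}\Big).
$$

Together with Markov's inequality, they give a universal $C_0\ge1$ such that

$$
\mu\big(|y|>C_0(\varepsilon+p\sqrt\lambda)\big)\le e^{-p},\qquad p\ge1. \tag{3}
$$

The data are called *regular* if they have the following properties.

* $U$ is smooth and uniformly convex, and its derivatives of order at least two are bounded.
* $c$ is smooth, and it is bounded together with all its derivatives.
* $\log h_0$ and the test functions $f$ are smooth, with bounded derivatives of order at least one.

Appendix A shows that it suffices to prove Theorems 1–3 for regular data. Regularity is therefore assumed in their proofs and in Lemmas 1–4. Define

$$
\operatorname{div}_\mu v=\operatorname{div}v-\nabla U\cdot v,\qquad
\mathcal L=\operatorname{div}_\mu\nabla,\qquad
\Gamma_2(\varphi)=\|\nabla^2\varphi\|_F^2+\nabla^2U(\nabla\varphi,\nabla\varphi).
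$$

Bochner's formula [4] reads $\mathcal L|\nabla\varphi|^2=2\nabla\varphi\cdot\nabla\mathcal L\varphi+2\Gamma_2(\varphi)$. For a probability measure $\rho=h\mu$, let $I(\rho)=\int|\nabla\log h|^2\mathrm d\rho$.

The *backward solution* $\varphi_s(x)=\mathbb E[f(X(T))\mid X(s)=x]$ has bounded spatial derivatives of order at least one. The distribution $\rho_s=h_s\mu$ of $X(s)$ satisfies

$$
\partial_sh=\mathcal Lh-c\cdot\nabla h-(\operatorname{div}_\mu c)h .
$$

The function $\operatorname{div}_\mu c$ and its derivatives grow at most linearly. By the Feynman–Kac formula, $h$, $1/h$ and the derivatives of $h$ thus grow at most exponentially. Since $\mu$ has Gaussian tails, all integrations by parts below are justified.

The first lemma rests on a weighted Reilly identity. For gradient fields, such identities can be found in [27].

**Lemma 1.** *Let $\rho=h\mu$ be a probability measure with $h$ as above. Let $\varphi$ be smooth, with bounded derivatives of order at least one and $|\nabla\varphi|\le\ell$. Then, for every $R>0$,*

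$$
\int|\nabla_y\varphi|^2\,\mathrm d\rho\le12R^2\int\Gamma_2(\varphi)\,\mathrm d\rho+3R^2\ell^2I(\rho)+4\ell^2\rho(|y|>R).
$$

*Proof.* Let $v=\sqrt h\,\nabla\varphi$ and $G=\operatorname{tr}\big((Dv)^2\big)+\nabla^2U(v,v)$. For a weight $w$, direct differentiation gives

$$
\begin{aligned}
v\cdot\nabla\operatorname{div}_\mu v&=\operatorname{div}_\mu\big((v\cdot\nabla)v\big)-G,\\
\nabla w\cdot(v\cdot\nabla)v&=v\cdot\nabla(\nabla w\cdot v)-\nabla^2w(v,v).
\end{aligned}
$$

Insert these into $\int w(\operatorname{div}_\mu v)^2\mathrm d\mu=-\int v\cdot\nabla(w\operatorname{div}_\mu v)\,\mathrm d\mu$ and integrate by parts. The result is

$$
\int\nabla^2w(v,v)\,\mathrm d\mu=\int w\big[G-(\operatorname{div}_\mu v)^2\big]\mathrm d\mu-2\int(\nabla w\cdot v)\operatorname{div}_\mu v\,\mathrm d\mu. \tag{4}
$$

The function $\|Dv\|_F^2+\nabla^2U(v,v)$ dominates $G$, and it is nonnegative by convexity. Let $N$ be its integral with respect to $\mu$. The choice $w=1$ shows that $\|\operatorname{div}_\mu v\|^2\le N$, where norms are taken in $L^2(\mu)$.

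Next, choose $w=R^2\eta(|y|/R)$. Here $\eta(s)=s^2/2$ on $[0,1]$, $\eta(s)=1-(2-s)^2/2$ on $[1,2]$, and $\eta=1$ on $[2,\infty)$. This weight is of class $C^{1,1}$ and depends only on $y$. It satisfies $0\le w\le R^2$ and $|\nabla w|\le R$. Its Hessian in $y$ equals $\mathrm I$ for $|y|<R$ and is at least $-\mathrm I$ elsewhere. Hence (4) yields

$$
\|v_y\|^2-2\int_{|y|>R}|v_y|^2\,\mathrm d\mu\le R^2N+2R\|v_y\|\sqrt N\le3R^2N+\tfrac12\|v_y\|^2 .
$$

It follows that $\|v_y\|^2\le6R^2N+4\ell^2\rho(|y|>R)$. Finally, $Dv=\sqrt h\,\big(\nabla^2\varphi+\tfrac12\nabla\varphi\otimes\nabla\log h\big)$ implies $N\le2\int\Gamma_2(\varphi)\,\mathrm d\rho+\tfrac12\ell^2I(\rho)$. ∎

After integration in time, the three terms in Lemma 1 can be estimated without any bound on the derivatives of $U$.

**Lemma 2.** *Let $\mathcal A=\int_0^T|c(s,X(s))|^2\mathrm ds$.*

1. *$\int_0^TI(\rho_s)\,\mathrm ds\le2D+\mathbb E\mathcal A$.*
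2. *Let $\bar c$ be a second forcing with Lipschitz bound $k$. Let $\varphi$ be the backward solution for $\bar c$ with a 1-Lipschitz terminal value. Then $|\nabla\varphi_s|\le e^{K(s)}$ and*
$$
\int_0^T\!\!\int\Gamma_2(\varphi_s)\,\mathrm d\rho_s\,\mathrm ds\le e^{2K}\Big(1+\mathbb E\int_0^T|c-\bar c|^2(s,X(s))\,\mathrm ds\Big).
$$
3. *$\rho_s(E)\le e^{D+a/4}\mu(E)^{1/2}+\mathbb P(\mathcal A>a)$ for all Borel sets $E$ and all $a\ge0$.*

*Proof.* The entropy $\int h_s\log h_s\,\mathrm d\mu$ is nonnegative, and it is at most $D$ at $s=0$. Its derivative is

$$
-I(\rho_s)+\int c\cdot\nabla\log h_s\,\mathrm d\rho_s\le-\tfrac12I(\rho_s)+\tfrac12\int|c|^2\mathrm d\rho_s .
$$

This proves the first statement.

As $\nabla U$ is monotone, the distance between two solutions with the same noise grows at most by the factor $e^{K(s)}$ on $[s,T]$. This gives the gradient bound. By Bochner's formula,

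$$
\begin{aligned}
\frac{\mathrm d}{\mathrm ds}\int|\nabla\varphi|^2\mathrm d\rho_s
&=2\int\big[\Gamma_2(\varphi)-\nabla\varphi\cdot D\bar c\,\nabla\varphi+\nabla^2\varphi(c-\bar c,\nabla\varphi)\big]\mathrm d\rho_s\\
&\ge\int\Gamma_2(\varphi)\,\mathrm d\rho_s-2k(s)e^{2K(s)}-e^{2K}\int|c-\bar c|^2\mathrm d\rho_s .
\end{aligned}
$$

Integration in $s$ proves the second statement, since $\int_0^T2k(s)e^{2K(s)}\mathrm ds=e^{2K}-1$.

By Girsanov's theorem, the distribution of the path $X$ has the density $h_0(X(0))e^{M-\mathcal A/4}$ with respect to that of the stationary unforced process. Here $M=2^{-1/2}\int_0^Tc\cdot\mathrm dW$. On $\{\mathcal A\le a\}$, the square of this density is at most $e^{2D+a/2}e^{2M-\mathcal A}$. The last factor has mean one under the stationary distribution. The Cauchy–Schwarz inequality gives the third statement. ∎

## 4 Closeness to the FOM

The FOM is connected to the ROM by squeezing the neglected directions. For $\theta\in(0,1]$, define

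$$
U^\theta(z,y)=U(z,y/\theta)+(n-r)\log\theta,\qquad \bar c(t,z,y)=\big(c_z(t,z,0),\,0\big).
$$

Let $X^\theta=(Z^\theta,Y^\theta)$ solve (1) with potential $U^\theta$, forcing $\bar c$ and initial value $(Z(0),\theta Y(0))$. Its equilibrium is denoted by $\mu^\theta$ and its distribution at time $s$ by $\rho^\theta_s=h_s^\theta\mu^\theta$. Every $U^\theta$ is convex, and $D$ and $k$ are unchanged. Lemmas 1 and 2 therefore apply to $X^\theta$, with $\Gamma_2$ and $I$ referring to $U^\theta$.

**Lemma 3.** *Let $f$ be a function of $z$, let $F(\theta)=\mathbb Ef(Z^\theta(T))$, and let $\varphi^\theta$ be the corresponding backward solution. Then*

$$
F'(\theta)=\frac2\theta\int_0^T\!\!\int\nabla_y\varphi^\theta_s\cdot\nabla_y\log h_s^\theta\;\mathrm d\rho_s^\theta\,\mathrm ds,
\qquad \lim_{\theta\to0}F(\theta)=\mathbb Ef(X_r(T)). \tag{5}
$$

*Proof.* The process $\tilde X^\theta=(Z^\theta,Y^\theta/\theta)$ starts at $X(0)$. Its generator is $\mathcal L_z+\theta^{-2}\mathcal L_y+\bar c\cdot\nabla$, where $\mathcal L_y=\Delta_y-\nabla_yU\cdot\nabla_y$ and $\mathcal L_z=\mathcal L-\mathcal L_y$. Let $\tilde h^\theta_s\mu$ be its distribution and $\tilde\varphi^\theta$ its backward solution. Itô's formula gives

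$$
F(\theta')-F(\theta)=(\theta'^{-2}-\theta^{-2})\int_0^T\mathbb E\,\mathcal L_y\tilde\varphi_s^\theta(\tilde X^{\theta'}(s))\,\mathrm ds .
$$

The function $\mathcal L_y\tilde\varphi^\theta$ is continuous and grows at most linearly, and $\tilde X^{\theta'}\to\tilde X^\theta$ in mean square as $\theta'\to\theta$. An integration by parts in $y$ therefore yields

$$
F'(\theta)=2\theta^{-3}\int_0^T\!\!\int\nabla_y\tilde\varphi^\theta_s\cdot\nabla_y\tilde h^\theta_s\,\mathrm d\mu\,\mathrm ds .
$$

Changing variables gives the first claim.

The derivatives of $U_r$ of order at least two are bounded. Indeed, they are sums of means of bounded functions and of higher cumulants of uniformly Lipschitz functions under the uniformly log-concave measures $\mu(\cdot\mid z)$. Let $\bar\varphi$ be the backward solution of (2), which thus has bounded derivatives of order at least one. By Itô's formula,

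$$
F(\theta)-\mathbb Ef(X_r(T))=\int_0^T\!\!\int(\nabla U_r-\nabla_zU)\cdot\nabla\bar\varphi_s\;\tilde h_s^\theta\,\mathrm d\mu\,\mathrm ds .
$$

We now argue as in [21]. For fixed $z$, the function $\nabla U_r-\nabla_zU$ is uniformly Lipschitz in $y$ and has mean zero under $\mu(\cdot\mid z)$. Let $\nabla^2U\succeq\alpha\mathrm I$. By the Talagrand and logarithmic Sobolev inequalities [4], the $\mathcal W_2$ distance of a measure to $\mu(\cdot\mid z)$ is at most $\alpha^{-1}$ times the square root of its relative Fisher information. The square of the right-hand side is thus bounded by a constant, independent of $\theta$, times

$$
\int_0^T\!\!\int|\nabla_y\log\tilde h^\theta_s|^2\,\tilde h_s^\theta\,\mathrm d\mu\,\mathrm ds\le\theta^2\int_0^TI(\rho_s^\theta)\,\mathrm ds .
$$

By Lemma 2, this tends to zero. ∎

The constant in the last step depends on $U$, but it serves only to identify the limit. The quantitative bounds come from the derivative in (5). Two cases are distinguished. If the following integral is finite, set

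$$
A=1+D+\int_0^T\sup_x|c(s,x)|^2\,\mathrm ds,\qquad R=\varepsilon+\sqrt\lambda\,(A+\Lambda). \tag{6}
$$

For a general forcing, let $A\ge1+D$ be a sufficiently large constant that depends only on $T$, $D$, $\sigma$ and the $L^2$ norms of $k$ and $c(\cdot,0)$, and set

$$
R=\varepsilon+\sqrt\lambda\,A\Lambda^2. \tag{7}
$$

**Lemma 4.** *In both cases, the following statements hold with $\omega=1+2\log(1/\theta)$.*

1. *Along $X$ and $X^\theta$, the expectations of $\int_0^T|c|^2\mathrm ds$ and $\int_0^T|\bar c|^2\mathrm ds$ are at most $A$. Moreover, $\mathbb E|Y(s)|\le CR$.*
2. *If the functions $\varphi_s$ are as in Lemma 1 with a common bound $\ell$, then*
$$
\int_0^T\!\!\int|\nabla_y\varphi_s|^2\,\mathrm d\rho^\theta_s\,\mathrm ds\le C\theta^2\omega^4R^2\Big(\int_0^T\!\!\int\Gamma_2(\varphi_s)\,\mathrm d\rho^\theta_s\,\mathrm ds+\ell^2A\Big). \tag{8}
$$
*For $\theta=1$, the measures $\rho_s^\theta$ may be replaced by $\rho_s$.*

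*Proof.* Set $A_p=A$ in case (6) and $A_p=Ap^2$ in case (7). We claim that the two integrals in the first statement have mean at most $A$ and exceed $A_p$ with probability at most $e^{-p}$ for $p\ge1$. In case (6), this is clear.

In case (7), let $\xi$ be the unforced process with the same potential, initial value and noise as $X$. Its distribution is at most $e^D\mu$ at all times, so Borell's lemma gives $\|\xi(s)\|_{L^p}\le Ce^Dp\sigma$. Monotonicity of $\nabla U$ and Gronwall's lemma give

$$
|X(s)-\xi(s)|\le e^K\int_0^s\big(|c(t,0)|+k(t)|\xi(t)|\big)\,\mathrm dt .
$$

Both $|c|$ and $|\bar c|$ are at most $|c(s,0)|+k(s)|x|$. By Minkowski's inequality, the two integrals therefore have $L^p$ norm at most $Ap^2/e$ if $A$ is large enough. Markov's inequality proves the claim. The same argument applies to $X^\theta$, because $\int|x|^2\mathrm d\mu^\theta\le\sigma^2$.

Now let $R_p=C_0\big(\varepsilon+\sqrt\lambda\,(2p+2D+A_p/2)\big)$. By (3) and the third statement of Lemma 2,

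$$
\rho_s(|y|>R_p)\le2e^{-p},\qquad \rho_s^\theta(|y|>\theta R_p)\le2e^{-p}.
$$

As $R_p\le R_{p\Lambda}\le Cp^2R$, summation over $p\in\mathbb N$ gives $\mathbb E|Y(s)|\le CR$.

To obtain (8), apply Lemma 1 with the radius $\theta R_{\omega\Lambda}\le C\theta\omega^2R$ and integrate in time. The integrated Fisher information is at most $3A$ by Lemma 2. The last term is bounded by means of $Te^{-\omega\Lambda}\le\theta^2Te^{-\Lambda}\le\theta^2\varepsilon^2$. ∎

**Theorem 1.** *Let $A$ and $R$ be given by (6) or by (7). Then*

$$
\sup_{t\le T}\mathcal W_1\big(X(t),\mathrm V_rX_r(t)\big)\le Ce^KAR .
$$

*In particular, for the bilinear control term the error is at most $C_*(\varepsilon+\sqrt\lambda\,\Lambda^2)$. The constant $C_*$ depends only on $T$, $D$, $\sigma$ and the $L^2(0,T)$ norms of $\mathrm Bu$ and $\|\sum_iu_i\mathrm N_i\|_2$.*

*Proof.* It suffices to consider $t=T$. Let $g:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, and apply Lemma 3 to $f(z)=g(z,0)$. By Lemma 4,

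$$
|\mathbb Eg(X(T))-\mathbb Ef(Z(T))|\le CR .
$$

Next, Itô's formula gives

$$
\mathbb Ef(Z(T))-F(1)=\int_0^T\!\!\int(c-\bar c)\cdot\nabla\varphi^1_s\,\mathrm d\rho_s\,\mathrm ds .
$$

The $z$-component of $c-\bar c$ is at most $k(s)|y|$ in norm. It contributes at most $CR\int_0^Tk(s)e^{K(s)}\mathrm ds\le Ce^KR$. The $y$-component is at most $|c|$ in norm. Lemma 2 and (8) give

$$
\int_0^T\!\!\int|\nabla_y\varphi^1_s|^2\,\mathrm d\rho_s\,\mathrm ds\le Ce^{2K}AR^2 .
$$

By the Cauchy–Schwarz inequality, the $y$-component thus contributes at most $Ce^KAR$.

Finally, apply Lemma 2 to $X^\theta$, with both forcings equal to $\bar c$. Then (5) and (8) yield

$$
|F'(\theta)|\le\frac2\theta\big(C\theta^2\omega^4R^2e^{2K}A\big)^{1/2}(3A)^{1/2}\le C\omega^2e^KAR .
$$

The function $\omega^2$ is integrable on $(0,1)$, so $|F(1)-\mathbb Ef(X_r(T))|\le Ce^KAR$. Adding the three estimates and using Kantorovich duality completes the proof. ∎

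Only one of the two factors in (5) was shown to be small in this proof. For additive controls, the other factor is small as well, and the order doubles.

**Theorem 2.** *Let $c(t,x)=\mathrm V_rb(t)$ with $b$ absolutely continuous. Suppose that $h_0$ depends only on $z$ and that $\log h_0$ is $\ell_0$-Lipschitz. Set $\ell=\ell_0+|b(0)|+\int_0^T|\dot b|\,\mathrm ds$ and $A=1+D+\int_0^T|b|^2\mathrm ds$. Then*

$$
\sup_{t\le T}\mathcal W_1\big(\mathrm V_r^TX(t),X_r(t)\big)\le C\ell A\big(\varepsilon^2+\lambda(A+\Lambda)^2\big).
$$

*Proof.* Here $\bar c=c$, $X^1=X$ and $K=0$. Fix $\theta$, omit it from the notation, and identify $b$ with $(b,0)$. Let $\psi_s=\log h_s-b(s)\cdot x$, so that $\nabla_y\psi=\nabla_y\log h$. The forward equation becomes $\partial_sh=\operatorname{div}_\mu(h\nabla\psi)$, and hence

$$
\partial_s\psi=\mathcal L\psi+b\cdot\nabla\psi+|\nabla\psi|^2-\dot b\cdot x. \tag{9}
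$$

The function $e^\psi$ solves a linear equation, for which the Feynman–Kac formula gives

$$
e^{\psi_s(x)}=\mathbb E\exp\Big(\psi_0(\xi^x(s))-\int_0^s\dot b(s-t)\cdot\xi^x(t)\,\mathrm dt\Big).
$$

Here $\xi^x$ starts at $x$ and solves (1) with potential $U^\theta$ and forcing $b(s-t)$. The map $x\mapsto\xi^x(t)$ is 1-Lipschitz, and its higher derivatives have deterministic bounds. Therefore $|\nabla\psi_s|\le\ell$, and $\psi_s$ is admissible in Lemma 1.

Let $\gamma=|\nabla\psi|^2$. By (9) and Bochner's formula,

$$
\partial_s\gamma=(\mathcal L+b\cdot\nabla)\gamma+2\nabla\psi\cdot\nabla\gamma-2\Gamma_2(\psi)-2\dot b\cdot\nabla\psi .
$$

Both $\int(\mathcal L+b\cdot\nabla)\gamma\,\mathrm d\rho_s$ and $\int\gamma\,\partial_sh\,\mathrm d\mu$ equal $-\int\nabla\psi\cdot\nabla\gamma\,\mathrm d\rho_s$. The terms that contain $\nabla\gamma$ thus cancel in

$$
\frac{\mathrm d}{\mathrm ds}\int\gamma\,\mathrm d\rho_s=-2\int\Gamma_2(\psi)\,\mathrm d\rho_s-2\int\dot b\cdot\nabla\psi\,\mathrm d\rho_s .
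$$

It follows that $\int_0^T\!\int\Gamma_2(\psi_s)\,\mathrm d\rho_s\,\mathrm ds\le2\ell^2$.

Let $f$ be 1-Lipschitz. Applying (8) to both $\varphi^\theta$ and $\psi$ in (5) gives

$$
|F'(\theta)|\le C\theta\omega^4\ell AR^2,
$$

with $R$ from (6). Integration over $\theta\in(0,1)$ proves the theorem. ∎

For a log-concave measure $\mu$, let $\mathcal C^\mu_t(f,g)=\operatorname{Cov}\big(f(X(t)),g(X(0))\big)$ denote the time correlation of the stationary unforced process with equilibrium $\mu$.

**Corollary 1.** *For all 1-Lipschitz functions $f,g$ of $z$ and all $t\le T$,*

$$
|\mathcal C_t^\mu(f,g)-\mathcal C_t^{\mu_r}(f,g)|\le C(\varepsilon^2+\lambda\Lambda^2).
$$

*Proof.* By truncation, $g$ can be taken bounded and centred. Apply Theorem 2 with $b=0$ and $h_0=1+\eta g$ for small $\eta>0$. The two expectations of $f$ differ by $\eta$ times the difference of the correlations. As $\eta\to0$, one has $A\to1$ and $\limsup\ell/\eta\le1$. ∎

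**Remark 1.** For $c=\mathrm Bu$, the form of the forcing in Theorem 2 is obtained by adding the columns of $\mathrm B$ to the POD subspace. By mollification and Lemma 5, the theorem extends to controls of bounded variation. Theorem 1 also applies to an initial distribution at $\mathcal W_1$ distance $\delta$ from an admissible one. By synchronous coupling, the bound then increases by at most $2e^K\delta$.

## 5 Closeness of the inferred ROM

Algorithm 1 approximates $\mu_r$ in $\mathcal W_2$, which gives no uniform control of the error in the drift. Ambrosio, Savaré and Zambotti [2] showed that weak convergence of log-concave equilibria nevertheless implies convergence of the processes. The next theorem provides a Lipschitz estimate for the time correlations. The functional in its proof is a form of Gurtin's variational principle [15].

**Theorem 3.** *Let $\mu$ and $\nu$ be probability measures with finite convex potentials on the same Euclidean space. Set $\delta=\mathcal W_2(\mu,\nu)$ and $\sigma^2=\int|x|^2\mathrm d\mu$. For all 1-Lipschitz $f,g$ and all $t\ge0$,*

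$$
|\mathcal C^\mu_t(f,g)-\mathcal C^\nu_t(f,g)|\le C(\sqrt t+\sigma+\delta)\,\delta .
$$

*Proof.* By reversibility, both forms are symmetric, so polarisation reduces the claim to $f=g$. Let $P_s=e^{s\mathcal L}$ and $S^\mu=\frac12\int f(f-P_tf)\,\mathrm d\mu$. Then $\mathcal C_t^\mu(f,f)=\operatorname{Var}_\mu f-2S^\mu$. The two variances differ by at most $\delta(2\sigma+\delta)$. As the roles of $\mu$ and $\nu$ can be exchanged, it remains to show that

$$
S^\nu-S^\mu\le C\sqrt t\,\delta+\delta^2\qquad\text{for } t,\delta>0. \tag{10}
$$

Three standard facts are used:

$$
\begin{gathered}
\int_0^\infty\|\mathcal LP_sf\|_{L^2(\mu)}^2\,\mathrm ds\le\tfrac12,\qquad
|\nabla P_\tau\phi|\le P_\tau|\nabla\phi|,\\
(P_\tau\phi)^2(x')\le e^{|x-x'|^2/(2\tau)}P_\tau(\phi^2)(x).
\end{gathered}\tag{11}
$$

The first follows from the spectral theorem and $|\nabla f|\le1$. The others are the gradient estimate and Wang's Harnack inequality for convex potentials [4, 29].

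For $s\in[0,t/2]$, set $p_s=\frac12(P_sf+P_{t-s}f)$ and $q_s=\frac12(P_sf-P_{t-s}f)$. These functions are 1-Lipschitz and satisfy

$$
\partial_sp=\mathcal Lq,\qquad \partial_sq=\mathcal Lp,\qquad p_0+q_0=f,\qquad q_{t/2}=0 .
$$

Define

$$
J_\mu(p,q)=\int_0^{t/2}\!\!\int\big[|\nabla p|^2-|\nabla q|^2+2(p-f)\partial_sq\big]\mathrm d\mu\,\mathrm ds-\int q_0^2\,\mathrm d\mu .
$$

Integration by parts shows that $J_\mu(p,q)=\int fq_0\,\mathrm d\mu=S^\mu$. It also shows that the first variation at $(p,q)$ vanishes for perturbations that preserve $q_{t/2}=0$. The functional is convex in its first argument and concave in its second. With $(p',q')$ denoting the corresponding pair for $\nu$, it follows that

$$
\begin{aligned}
S^\nu-S^\mu&\le J_\nu(p,q')-J_\mu(p,q')\\
&=\int_0^{t/2}\!\!\int|\nabla p|^2\,\mathrm d(\nu-\mu)\,\mathrm ds+\int_0^{t/2}\!\!\int|\nabla q'|^2\,\mathrm d(\mu-\nu)\,\mathrm ds+\int\Phi\,\mathrm d(\nu-\mu),
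\end{aligned}\tag{12}
$$

where $\Phi=2\int_0^{t/2}(p-f)\partial_sq'\,\mathrm ds-(q_0')^2$. Let $(\xi,\xi')$ be an optimal coupling of $\mu$ and $\nu$.

To bound the first term of (12), let $\tau=\delta\sqrt t$. For $s\ge\tau$, one has $p_s=P_\tau\tilde p_s$ with $\tilde p_s=\frac12(P_{s-\tau}f+P_{t-s-\tau}f)$. By (11), the bound $|\nabla p_s|\le1$ and the inequality $e^{-a}\ge1-a$,

$$
|\nabla p_s|^2(\xi')\le P_\tau(|\nabla\tilde p_s|^2)(\xi)+\frac{|\xi-\xi'|^2}{2\tau}.
$$

The spectral theorem gives $\|\nabla\tilde p_s\|^2-\|\nabla p_s\|^2\le2\tau\|\mathcal L\tilde p_s\|^2$ in $L^2(\mu)$. Hence

$$
\int|\nabla p_s|^2\,\mathrm d(\nu-\mu)\le2\tau\|\mathcal L\tilde p_s\|_{L^2(\mu)}^2+\frac{\delta^2}{2\tau}.
$$

For $s<\tau$, the left-hand side is at most one. By (11), the first term of (12) is therefore at most $C\tau+t\delta^2/\tau\le C\sqrt t\,\delta$. The second term is treated in the same way, using the semigroup of $\nu$.

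For the third term, write $[\phi]=\phi(\xi')-\phi(\xi)$. An integration by parts in time gives

$$
[\Phi]=2\int_0^{t/2}\!\Big([p-f]\,\partial_sq'(\xi')-\partial_sp(\xi)\,[q']\Big)\mathrm ds+2\big(q_0(\xi)-q_0'(\xi')\big)[q_0']+[q_0']^2 .
$$

Every bracket on the right is at most $2|\xi-\xi'|$ in absolute value, and $|[q_0']|\le|\xi-\xi'|$. By the first inequality in (11), the four quantities

$$
\int_0^{t/2}\|\partial_sp\|_{L^2(\mu)}\mathrm ds,\qquad \int_0^{t/2}\|\partial_sq'\|_{L^2(\nu)}\mathrm ds,\qquad \|q_0\|_{L^2(\mu)},\qquad \|q'_0\|_{L^2(\nu)}
$$

are at most $\sqrt t$. Thus $\mathbb E[\Phi]\le C\sqrt t\,\delta+\delta^2$, which proves (10). ∎

**Theorem 4.** *Let $\mathrm V_r$ and $\nu$ be obtained from Algorithm 1. Set $\varepsilon_r^2=\sum_{j>r}\lambda_j$ and $\Lambda_r=\log(e+T/\varepsilon_r^2)$.*

1. *With the supremum taken over $t\le T$ and all 1-Lipschitz functions $f,g$ of $z$,*
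$$
\begin{aligned}
\mathbb E\sup|\mathcal C^\mu_t(f,g)-\mathcal C_t^\nu(f,g)|\le{}&C\big(\varepsilon_r^2+\lambda_{r+1}\Lambda_r^2\big)+C\sigma^2\big(\sqrt r+\Lambda_r^2\big)L^{-1/2}\\
&+C_r\,\sigma(\sigma+\sqrt T)\,L^{-1/\max(r,5)},
\end{aligned}
$$
*where $C_r$ depends only on $r$.*
2. *Keep $\mathrm V_r$ fixed and let the size of the second batch tend to infinity. For almost all data, the inferred ROM converges in distribution to the ROM (2), simultaneously for all forcings and initial values.*

*Proof.* Let $\Sigma^L$ be the second moment matrix of the first batch, and let $\zeta=\|\Sigma^L-\Sigma\|_F$. Borell's lemma gives $\mathbb E\zeta^2\le L^{-1}\int|x|^4\mathrm d\mu\le C\sigma^4/L$. Let $\mathrm P=\mathrm V_r\mathrm V_r^T$, and let $\mathrm P_*$ be the exact POD projection. Since $\mathrm P$ is optimal for $\Sigma^L$,

$$
\operatorname{tr}\big((\mathrm P_*-\mathrm P)\Sigma\big)\le\operatorname{tr}\big((\mathrm P_*-\mathrm P)(\Sigma-\Sigma^L)\big)\le\sqrt{2r}\,\zeta .
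$$

Together with Weyl's inequality, this shows that $\varepsilon^2=\varepsilon_r^2+\sqrt{2r}\,\zeta$ and $\lambda=\lambda_{r+1}+2\zeta$ are admissible. For these values $\Lambda\le\Lambda_r$, and Corollary 1 yields the first two terms.

The measure $\mu_r$ is a competitor in step 4, so $\mathcal W_2(\nu,\mu_r)\le3\mathcal W_2(\mu_r^L,\mu_r)$. Conditionally on $\mathrm V_r$, the bound of [13, Theorem 1] and Borell's lemma give

$$
\mathbb E\,\mathcal W_2^2(\mu_r^L,\mu_r)\le C_r\Big(\int|z|^6\mathrm d\mu_r\Big)^{1/3}L^{-2/\max(r,5)}\le C_r\sigma^2L^{-2/\max(r,5)} .
$$

Theorem 3, applied to $\mu_r$ and $\nu$, yields the third term.

For the second statement, note that $\mathcal W_2(\nu,\mu_r)\to0$ almost surely. Log-concave densities that converge weakly to a continuous density converge uniformly [10, Proposition 2]. Hence $\hat U_r\to U_r$ locally uniformly, and Lemma 5 applies. ∎

## 6 Examples

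**Reaction–diffusion equation.** Consider

$$
\partial_tv=\partial_{xx}v-G'(v)+u_1(t)\beta(x)+u_2(t)v+\sqrt2\,\dot W
$$

on $(0,1)$, with homogeneous Dirichlet conditions, space-time white noise and bounded $\beta$. The function $G$ is even and convex. Discretise by finite differences on $n$ points, and scale the state so that its Euclidean norm is the discrete $L^2$ norm. This gives (1) with

$$
U(x)=\tfrac12x^T\mathrm Sx+\frac1{n+1}\sum_{i=1}^nG\big(\sqrt{n+1}\,x_i\big)+\text{const}.
$$

The $j$-th smallest eigenvalue of the discrete negative Laplacian $\mathrm S$ is at least $4j^2$. The measure $\mu$ is centred, and the Brascamp–Lieb inequality [6] gives $\Sigma\preceq\mathrm S^{-1}$. Hence $\varepsilon^2=1/(4r)$ and $\lambda=1/(4r^2)$ are admissible for the POD subspace.

For a start in equilibrium, Theorem 1 gives the error $O(r^{-1/2})$. If $u_2=0$, $u_1$ has bounded variation and $\beta$ is added to the subspace, Theorem 2 gives $O(r^{-1})$ for the resolved variables. Both bounds are uniform in $n$ and in the nonlinearity $G$.

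**Failure of the POD-ROM.** Let $n=2$, $r=1$ and $U=\frac14(z^2+y^2/\eta^2)^2+\text{const}$ with $0<\eta<1$. Polar coordinates give $\Sigma=\pi^{-1/2}\operatorname{diag}(1,\eta^2)$. Thus POD selects the variable $z$, and $\varepsilon\le\eta$.

The Galerkin drift is $-z^3$. Its equilibrium has variance $2\Gamma(3/4)/\Gamma(1/4)\approx0.676$, whereas the correct value is $\pi^{-1/2}\approx0.564$. Neither $\mu_r$ nor the POD-ROM depends on $\eta$. Started in $\mu_r$, the POD-ROM therefore has an error at a fixed large time that does not vanish with $\varepsilon$. A Gaussian ROM fails too, because $\mu_r$ is not Gaussian.

Now take $U=(z^2+y^2/\eta^2)^q+\text{const}$ and let $q\to\infty$. The coupling constant $\|\partial_z\partial_yU\|_{L^2(\mu)}$ diverges, while the spectral gap of $\mu(\cdot\mid z=0)$ stays bounded. The bound of [22] contains the ratio of these quantities. Theorems 1 and 2 hold with $\varepsilon=\eta$ and $\lambda=\eta^2$ for all $q\ge1$.

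**Sharpness of the orders.** For $c=0$ and $h_0=1$, Borell's lemma shows that every distribution on an $r$-dimensional subspace has $\mathcal W_1$ distance at least $\varepsilon_r/C$ from that of $X(t)$. No ROM on such a subspace can therefore improve the order in Theorem 1.

Next, let $\mu$ be a centred planar Gaussian with principal variances $1$ and $s$, and let $\mathcal V_1$ form the angle $\alpha$ with the first axis. In the limit $s\to0$, one has $\varepsilon^2=\lambda=\sin^2\alpha$. At $t=1$, the autocorrelation of $z$ is $(1-\varepsilon^2)e^{-1}$ for the FOM and $(1-\varepsilon^2)e^{-1/(1-\varepsilon^2)}$ for the ROM. The difference is asymptotic to $\varepsilon^2/e$. The order in Theorem 2 and Corollary 1 is thus sharp for the ROM (2) and general subspaces.

## 7 Conclusion and further research

For controlled SDEs with a convex potential, the neglected POD eigenvalues bound the error in distribution of a ROM whose nonlinear drift can be inferred from equilibrium snapshots. This justifies choosing the reduced dimension from the singular values, however stiff the potential is. The reduced potential has to be obtained by integrating out the neglected variables, since the Galerkin ROM can fail even when these variables are arbitrarily small.

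Several questions remain open. The proofs use nondegenerate additive noise and a stiff part of gradient form, so low-rank and multiplicative noise are not covered. It is not shown whether the logarithmic factors are necessary. Finally, a rate in $L$ was obtained only for time correlations, and no optimality is claimed for it. For the controlled dynamics, only consistency of the inference was proved.

## A An approximation lemma for convex potentials

**Lemma 5.** *Let $U_j\to U$ locally uniformly, where all potentials are finite and convex. Let $c_j$ and $c$ be forcings such that $\int_0^T\sup_{|x|\le M}|c_j-c|\,\mathrm dt\to0$ for every $M$. Then the solutions $X_j$ of (1), with a common initial value and noise, converge to $X$ uniformly on $[0,T]$ almost surely.*

*Proof.* Fix a path and set $M=1+\sup_t|X(t)|$. The difference $e_j=X_j-X$ is absolutely continuous. As long as $|e_j|\le1$, the subgradient inequalities for $U_j$ and $U$ give

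$$
\frac12\frac{\mathrm d}{\mathrm dt}|e_j|^2\le2\sup_{|x|\le M}|U_j-U|+k(t)|e_j|^2+\sup_{|x|\le M}|c_j-c| .
$$

Gronwall's lemma proves the claim. ∎

General data are now approximated by regular data. To define $U_j$, mollify the Moreau envelope of $U$ with parameter $1/j$, add $|x|^2/j$, and normalise. These potentials are regular and converge locally uniformly. They satisfy a common bound $U_j(x)\ge a|x|-a'$ with $a>0$, because $U$ does. By dominated convergence, the equilibria converge in total variation and with all moments. The reduced potentials converge pointwise and hence, by convexity, locally uniformly.

To define $c_j$, set $c$ to zero at the times at which $k(t)+|c(t,0)|>j$. Then compose it with the projection onto the ball of radius $j$ and mollify in $(t,x)$. The initial density is replaced by a normalised mollification of $\max(h_0,1/j)$. In the setting of Theorem 2, one mollifies $b$ and $\log h_0$ instead, and normalises. Test functions are mollified.

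All parameters in Theorems 1–3 increase by at most $o(1)$ under these operations, and the initial distributions converge in total variation. By Lemma 5, the FOM and the ROM converge in distribution. Theorems 1 and 2 pass to the limit because $\mathcal W_1$ is lower semicontinuous. Theorem 3 does so because the equilibria converge in $\mathcal W_2$ and have uniformly bounded fourth moments. General background on log-concave measures, monotone evolution equations and Wasserstein distances can be found in [3, 5, 8, 12].
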